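\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\DeclareMathOperator{\rank}{rank}

\title{A Closed Formula for the Rank of the Fisher Information Matrix in Multidimensional Item Response Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fisher information matrix of the multidimensional two-parameter logistic model loses rank through rotations, through unused ability dimensions, and through a residual subspace of dimension $\kappa_*$. Suzuki expressed $\kappa_*$ as the nullity of a matrix of Gaussian integrals and evaluated it when every item measures at most one of several independent abilities. We evaluate it for every loading matrix and almost all difficulties. Join two items when their discrimination vectors are not orthogonal. Then $\kappa_*$ is a sum of explicit contributions from the connected components of this graph. Only components with at most three items, and paths of four items with independent discrimination vectors, can contribute. In particular, the Ledermann bound that restricts the probit model does not apply. We also give a geometric condition under which $\kappa_*=0$ for all difficulties. Finally, wherever the formula holds, every residual direction is tangent to a curve along which the response distribution is constant.
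\end{abstract}

\section{Introduction}
Item response theory (IRT) relates the answers given in a test to abilities that cannot be observed. In the multidimensional two-parameter logistic (2PL) model, an examinee has ability $\theta\sim N(0,I_i)$. The responses $X_1,\ldots,X_M\in\{-1,1\}$ are independent given $\theta$, and
\[
P(X_\ell=1\mid\theta)=\sigma(a_\ell^\top\theta-b_\ell),\qquad \sigma(t)=\frac1{1+e^{-t}}.
\]
The discrimination vectors $a_\ell$ are the rows of the loading matrix, and the $b_\ell$ are the difficulties. Inference on these parameters uses the distribution of the responses with $\theta$ integrated out.

The rank of the Fisher information matrix $I_*$ of this distribution counts the parameter directions that the responses detect to first order. It enters standard errors, likelihood ratio tests and information criteria. If the true loading matrix has rank $j$, then counting parameters modulo rotation suggests the value $Mj+M-j(j-1)/2$. The actual rank is smaller by a number $\kappa_*\ge0$ that depends on the items. The purpose of this paper is to determine that number.

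\subsection{Previous Research on Degeneracy and Identifiability}
\citet{CMZ} showed that $I_*$ is degenerate when a two-factor model is fitted to a one-factor distribution. The work closest to ours is \citet{SuzukiA}. It decomposes $\ker I_*$ for all $i$ and $j$, reduces $\kappa_*$ to a linear system in $M$ unknowns, and solves the system when the columns of the loading matrix have disjoint supports. \citet{SuzukiB} uses the decomposition to bound the learning coefficient, and each residual dimension lowers that bound by $1/4$.

More is known for the probit link, where the response distribution depends only on thresholds and tetrachoric correlations \citep{TdL}. \citet{Fang} used this reduction to characterize identifiable bifactor models. The reduction also limits the rank of the information matrix to $M(M+1)/2$. Residual degeneracy is therefore unavoidable in the probit model when the bound $(M-j)^2\ge M+j$ of \citet{Ledermann} fails. The logistic model has no such reduction, and the joint responses to three or more items must be analyzed.

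We use three ideas from other work. Analyticity reduces a generic rank to the rank at one point, as is customary in factor analysis \citep{Shapiro}. Binary distributions with marginal independences are described by the probabilities attached to connected sets \citep{DR}. Gaussian smoothing does not create sign changes \citep{Karlin}.

\subsection{Contributions}
Our first result is a closed formula. Join items $\ell\ne m$ when $a_\ell^\top a_m\ne0$. For a connected component $C$, let $n_C$ be its number of items and $j_C$ the rank of its discrimination vectors. Define
\begin{equation}\label{delta}
\delta(C):=\begin{cases}
2,&(n_C,j_C)=(2,2)\text{ or }(3,3),\\
1,&(n_C,j_C)=(1,1),\ (2,1)\text{ or }(3,2),\\
1,&(n_C,j_C)=(4,4)\text{ and $C$ is a path},\\
0,&\text{otherwise}.
\end{cases}
\end{equation}
For every loading matrix, we prove that $\kappa_*\ge\sum_C\delta(C)$ for all difficulties, with equality for almost all difficulties. No sparsity or genericity is assumed of the loadings. The words ``almost all'' cannot be removed.

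Our second result is a sufficient condition for $\kappa_*=0$ at all difficulties. It covers every test with three pure items for each ability, allowing correlated abilities and arbitrary further items. It also covers some tests with $j=M-2$.

Our third result shows that, wherever the formula holds, residual degeneracy is exact nonidentifiability. This yields a necessary and sufficient condition for local identifiability, and the local learning coefficient when $i=j$.

Section 2 recalls the reduction to a linear system. Section 3 proves the formula, Sections 4 and 5 prove the other two results, and Section 6 concludes. The longer calculations are in the appendices.

\section{Preliminaries}
We first fix the notation, and then state the earlier results that we use.

\subsection{The Marginal Model and the Fisher Information Matrix}
Let $1\le j\le i\le M$. After a rotation, the true loading matrix is $[B,0]$, where $B\in\R^{M\times j}$ has rank $j$ and rows $a_\ell^\top$. Let $b_*$ be the true difficulty vector. We write $I_*$ and $J_*$ for the Fisher information matrices of the $i$- and $j$-dimensional marginal models at the true value. Their kernels consist of the directions in which all response probabilities have zero derivative.

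Put $\Sigma=BB^\top$, $Z\sim N(0,\Sigma)$ and $\mu=-b$. The response probabilities are related by an invertible linear map to
\[
p_S(\Sigma,\mu):=\E\prod_{\ell\in S}\sigma(Z_\ell+\mu_\ell),\qquad S\subseteq\{1,\ldots,M\}.
\]
We abbreviate $p_{\{\ell,m\}}$ to $p_{\ell m}$, $S\cup\{\ell\}$ to $S\cup\ell$, and $\partial/\partial\mu_\ell$ to $\partial_\ell$. By Gaussian integration by parts \citep{Price}, the derivative of $p_S$ in the direction $\dot\Sigma=H$, $\dot b=c$ is
\begin{equation}\label{price}
\dot p_S=\frac12\sum_{\ell,m}H_{\ell m}\partial_\ell\partial_mp_S-\sum_\ell c_\ell\partial_\ell p_S .
\end{equation}
A direction $D$ of the loadings corresponds to $H=DB^\top+BD^\top$.

\subsection{The Results of Suzuki and the Remaining Questions}
Define
\[
\eta_\ell:=\frac{\partial_\ell^2p_\ell}{2\partial_\ell p_\ell},\qquad
\rho_{\ell m}:=-\frac{\frac12\partial_\ell^2p_{\ell m}-\eta_\ell\partial_\ell p_{\ell m}}{\partial_\ell\partial_mp_{\ell m}}\quad(\ell\ne m).
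\]
The denominators are positive. By \eqref{price}, $\dot p_S=0$ for all $|S|\le2$ exactly when, for some $u\in\R^M$,
\begin{equation}\label{Hu}
H_{\ell\ell}=u_\ell,\qquad H_{\ell m}=\rho_{\ell m}u_\ell+\rho_{m\ell}u_m,\qquad c_\ell=\eta_\ell u_\ell .
\end{equation}
From now on, a dot denotes the derivative in the direction \eqref{Hu}, which is a linear form in $u$. Let
\begin{equation}\label{U}
\U=\U(\Sigma,b):=\{u:\ n^\top Hn'=0\text{ for all }n,n'\in\ker\Sigma,\quad \dot p_S=0\text{ for all }S\}.
\end{equation}
This is the kernel of the matrix $L_j(B,b)$ of \citet{SuzukiA}. We use Theorems 1 and 2, Proposition 1 and Corollary 1 of that paper in the following form.

\begin{prop}[Suzuki]\label{suzuki}
The map $[D,c]\mapsto(2a_\ell^\top d_\ell)_\ell$, where $d_\ell^\top$ is row $\ell$ of $D$, sends $\ker J_*$ onto $\U(\Sigma,b_*)$. Its kernel consists of the rotation directions $[B\Omega,0]$, $\Omega^\top=-\Omega$. With $\kappa_*=\dim\U(\Sigma,b_*)$,
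\[
\rank I_*=\rank J_*=Mj+M-\frac{j(j-1)}2-\kappa_* .
\]
If the columns of $B$ have disjoint supports, then, for every $b_*$, $\kappa_*$ is the number of columns with one or two nonzero entries.
\end{prop}

Three questions remain. The first is the value of $\kappa_*$ for other loading matrices. The system \eqref{U} has exponentially many equations whose coefficients are Gaussian integrals, and the proposition does not give its rank even for generic parameters when $j\ge2$. The second is whether degeneracy can be excluded at all difficulties when abilities are correlated or items measure several abilities. The third, raised at the end of \citet{SuzukiA}, is which kernel directions change the distribution at a higher order and which leave it unchanged.

\section{A closed formula for $\kappa_*$}
The \emph{item graph} joins $\ell\ne m$ when $\Sigma_{\ell m}\ne0$. A set of items is \emph{connected} if it induces a connected subgraph. With $\delta$ as in \eqref{delta}, put
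\[
\kappa(B):=\sum_C\delta(C),\qquad d(\Sigma):=\min_{b}\dim\U(\Sigma,b).
\]
A statement holds for \emph{generic} $b$ if it holds outside the zero set of a nonzero real analytic function. Such a zero set is closed and has Lebesgue measure zero. We write $\Sigma_V$ for the principal submatrix on a set $V$ of items.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(a)] If $u\in\U(\Sigma,b)$, then $u_V\in\U(\Sigma_V,b_V)$ for every $V$.
\item[(b)] In \eqref{U} it suffices to take connected sets $S$ with $|S|\ge3$. Moreover, $\U(\Sigma,b)=\bigoplus_C\U(\Sigma_C,b_C)$.
\item[(c)] $\dim\U(\Sigma,b)=d(\Sigma)$ for generic $b$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The coefficients $\eta_\ell,\rho_{\ell m}$ depend only on the items named. Since $\Sigma$ is positive semidefinite, a null vector of $\Sigma_V$ extended by zeros is a null vector of $\Sigma$.

(b) If $\Sigma_{\ell m}=0$, then $p_{\ell m}=p_\ell p_m$, so $\rho_{\ell m}=\rho_{m\ell}=H_{\ell m}=0$. If $S$ is the disjoint union of $S'$ and $S''$ with no edge between them, then $p_S=p_{S'}p_{S''}$, and \eqref{price} gives $\dot p_S=\dot p_{S'}p_{S''}+p_{S'}\dot p_{S''}$. Finally, $\Sigma$ and $H$ are both block diagonal over the components.

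(c) The function $\sigma$ is bounded and holomorphic on $|\operatorname{Im}t|<\pi/2$. Hence the coefficients of \eqref{U}, and all their minors, are analytic in $b$.
\end{proof}

\emph{Recoding} item $\ell$ means replacing $(a_\ell,b_\ell)$ by $(-a_\ell,-b_\ell)$. This only exchanges the two responses to that item, so it changes neither $\U$ nor $d(\Sigma)$. It reverses the sign of $\Sigma_{\ell m}$ for $m\ne\ell$.

To bound $d(\Sigma)$ from above, we let difficulties tend to infinity. Put
\[
y_\ell:=\exp\bigl(\mu_\ell+\tfrac32\Sigma_{\ell\ell}\bigr),\qquad q_{\ell m}:=e^{\Sigma_{\ell m}},\qquad r_{\ell m}:=q_{\ell m}-1,
\]
and define $h_\ell(S)$ by
\[
\frac{\dot p_S}{p_S}=\sum_\ell h_\ell(S)v_\ell,\qquad v_\ell:=y_\ell u_\ell .
\]
Thus $h_\ell(S)=0$ if $\ell\notin S$ or $|S|\le2$. We identify a function of $S$ with a multilinear polynomial in the indicators $s_m=1_{\{m\in S\}}$, and set
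\[
Q_\ell(S):=\prod_{m\in S\setminus\ell}q_{\ell m}=\prod_{m\ne\ell}(1+r_{\ell m}s_m).
\]

\begin{lemma}\label{expand}
\begin{enumerate}
\item[(a)] The functions $\eta_\ell$, $\rho_{\ell m}/y_\ell$ and $h_\ell(S)$ extend smoothly to $y\in[0,\infty)^M$, and $\eta_\ell=\frac12-y_\ell+O(y_\ell^2)$. At $y=0$,
\begin{equation}\label{corner}
h_\ell(S)=s_\ell\Bigl(1+\sum_{m\ne\ell}r_{\ell m}s_m-Q_\ell(S)\Bigr).
\end{equation}
In particular, $h_\ell(\{\ell,m,k\})=-r_{\ell m}r_{\ell k}$ there.
\item[(b)] Label one item $0$, write $q_\ell=q_{0\ell}$ and $r_\ell=r_{0\ell}$, and let $y_\ell=0$ for all $\ell\ne0$. For $T\not\ni0$, $t=y_0Q_0(T)$ and $\ell\ne0$,
\begin{align}
h_0(T\cup0)&=\chi(t)\Bigl\{\psi_0(y_0)+\sum_{m\in T}\frac{\rho_{0m}}{y_0}-Q_0(T)\psi_0(t)\Bigr\},\label{hub0}\\
h_\ell(T\cup0)-h_\ell(T)&=\chi(t)\,s_\ell\bigl\{\psi_\ell(q_\ell y_0)-Q_\ell(T)\psi_\ell(t)\bigr\}.\label{hub1}
\end{align}
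Here $\chi,\psi_0,\psi_\ell$ are smooth functions that do not depend on $T$, $\chi>0$, and
\begin{align*}
\psi_0(t)&=1-(3q_0-2)t+O(t^2),\\
\psi_\ell(t)&=r_\ell-r_\ell^2t+r_\ell^2\{q_0(q_\ell+2)-2\}t^2+O(t^3).
\end{align*}
\end{enumerate}
\end{lemma}
Proof: See Appendix A.

\medskip
Call a linear form an \emph{equation} if it vanishes on $\U$. Suppose that $k$ equations, possibly after an invertible change of unknowns, converge to independent forms as $y$ approaches the boundary. They are then independent at some interior point, so $d(\Sigma)\le M-k$. The same conclusion holds if several limits are taken in succession. This is how the next two lemmas are proved.

\begin{lemma}\label{four}
If $M=4$ and some item is adjacent to the other three, then $d(\Sigma)=0$.
\end{lemma}
Proof: See Appendix B.

\begin{lemma}\label{paths}
Let the item graph be a path. If $M=4$, then $d(\Sigma)\le1$, and $d(\Sigma)=0$ when $\Sigma$ is singular. If $M=5$, then $d(\Sigma)=0$.
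\end{lemma}
Proof: See Appendix C.

\begin{theorem}[Closed formula]\label{main}
Let $1\le j\le i\le M$, and let $B\in\R^{M\times j}$ be any matrix of rank $j$. Then $\kappa_*\ge\kappa(B)$ for every $b_*$. For generic $b_*$,
\[
\boxed{\kappa_*=\kappa(B)},\qquad \rank I_*=Mj+M-\frac{j(j-1)}2-\kappa(B).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{basic}, it suffices to prove $d(\Sigma_C)=\delta(C)$ for each component $C$.

We begin with the lower bound. Let $t_C$ be the number of connected subsets of $C$ with at least three items. Counting the conditions in \eqref{U} gives
\begin{equation}\label{count}
d(\Sigma_C)\ge n_C-\binom{n_C-j_C+1}2-t_C .
\end{equation}
We have $t_C=0$ for $n_C\le2$, $t_C=1$ for $n_C=3$, and $t_C=3$ for a path of four items. Hence the right side of \eqref{count} equals $\delta(C)$ whenever $\delta(C)>0$.

For the upper bound, suppose first that $n_C\le3$. If $j_C=0$, then $C$ is a single item and \eqref{U} forces $u_\ell=0$. If $j_C=1$, Proposition~\ref{suzuki} gives the result. The case $(2,2)$ has only two unknowns. If $n_C=3$, label the items $0,1,2$, with $0$ adjacent to the others. At $y_1=y_2=0$,
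\[
\frac{\dot p_C}{y_0p_C}=\{-r_{01}r_{02}+O(y_0)\}u_0 ,
\]
which settles $(3,3)$. In the case $(3,2)$, let $n$ span $\ker\Sigma_C$. Then $(n_1,n_2)\ne0$, because $\Sigma_{00}>0$. The equation $n^\top Hn$ tends to $\sum_\ell n_\ell^2u_\ell$ as $y\to0$, and this form is independent of $u_0$. Thus $d(\Sigma_C)\le1$.

Lemma~\ref{paths} treats the path of four items. We claim that every other component with $n_C\ge4$ contains a connected set $V$ with $|V|\ge4$ and $d(\Sigma_V)=0$. If some item has at least three neighbors, apply Lemma~\ref{four} to that item and three of them. Otherwise $C$ is a path or a cycle. For a path, apply Lemma~\ref{paths} to five consecutive items. For a cycle, take $V=C$. Indeed, the two neighbors of any item $\ell$ are not adjacent, so by \eqref{corner} the equation of these three items tends to a nonzero multiple of $v_\ell$.

Next, $h_\ell(S)$ is a nonzero analytic function of $b$ for every connected triple $S\ni\ell$. If $\ell$ is adjacent to both other items, this follows from \eqref{corner}. Otherwise $S$ is a path $\ell,0,k$, and \eqref{hub1} gives
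\[
h_\ell(S)=\chi(t)\{q_\ell r_\ell^2r_ky_0+O(y_0^2)\}\qquad(y_\ell=y_k=0).
\]

Now take $b$ such that $\U(\Sigma_V,b_V)=\{0\}$ and all these $h_\ell(S)$ are nonzero; a generic $b$ will do. Let $u\in\U(\Sigma_C,b_C)$. Then $u_V=0$ by Lemma~\ref{basic}(a). If $\ell\notin V$ is adjacent to $m\in V$, choose a neighbor $k\in V$ of $m$. The condition $\dot p_{\ell mk}=0$ gives $u_\ell=0$. Adding $\ell$ to $V$ and repeating, we obtain $u=0$.
\end{proof}

\begin{cor}
For generic $b_*$, the following hold.
\begin{enumerate}
\item[(a)] If every component has at least five items, then $\kappa_*=0$, whatever the value of $j\le M$.
\item[(b)] If no two discrimination vectors are orthogonal, then
\[
\rank I_*=\min\Bigl\{Mj+M-\frac{j(j-1)}2,\ 2^M-1\Bigr\}.
\]
\end{enumerate}
\end{cor}
\begin{proof}
Part (a), and part (b) for $M\le3$, are read off from \eqref{delta}. For a complete graph with $M\ge4$ we have $\kappa(B)=0$, and the first number in the minimum is at most $M(M+3)/2\le2^M-1$.
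\end{proof}

\begin{example}[A chain of items]\label{chain}
Let $B$ be the $M\times M$ matrix with ones on the diagonal and immediately below it, and zeros elsewhere. The item graph is a path. For generic $b_*$, we get $\kappa_*=1,2,2,1$ for $M=1,2,3,4$, and $\kappa_*=0$ for $M\ge5$. Under the probit link, the residual dimension is at least $M$.

Exceptional difficulties do occur. Take any $B$ with $M=j=4$, and let $b_*=0$. The patterns $x$ and $-x$ then have the same probability for all loadings. The $16$ loading directions therefore have an image of dimension at most $7$. Subtracting the $6$ rotations gives $\kappa_*\ge3$, whereas $\kappa(B)\le1$ if the item graph is connected.
\qed
\end{example}

\section{Absence of degeneracy at arbitrary difficulties}
Example~\ref{chain} shows that a statement for all $b_*$ needs a further condition on $B$. Call a line through the origin of $\R^j$ an \emph{anchor line} if it contains the nonzero discrimination vectors of at least three items. Call item $\ell$ \emph{anchored} if one of the following holds.
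\begin{enumerate}
\item[(i)] $a_\ell$ lies in the linear span of the anchor lines.
\item[(ii)] $a_\ell^\top a\ne0$ for a vector $a$ that is, up to sign, the discrimination vector of at least three items.
\end{enumerate}

\begin{lemma}\label{signs}
Let $g(t)=\E\sigma'(t+\xi)$, where $\xi\sim N(0,s)$ and $s\ge0$. If $(\beta_0,\beta_1,\beta_2)\ne0$, then $(\beta_0+\beta_1t)g(t)+\beta_2g'(t)$ is a nonzero analytic function with at most three sign changes.
\end{lemma}
\begin{proof}
Since $\E[\xi\sigma'(t+\xi)]=sg'(t)$, the function equals $\E G_0(t+\xi)$, where
\[
G_0(t)=\sigma'(t)\{\beta_0+\beta_1t-(\beta_2-s\beta_1)\tanh(t/2)\}.
\]
The second derivative of $\tanh$ has one zero, so $G_0$ has at most three zeros by Rolle's theorem. Gaussian convolution is injective on integrable functions. It also does not increase the number of sign changes of a bounded continuous function \citep[Chapter 5]{Karlin}.
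\end{proof}

\begin{theorem}[Anchored items]\label{anchor}
For every $b_*\in\R^M$, $\kappa_*$ is at most the number of items that are not anchored. In particular, $\kappa_*=0$ for every $b_*$ if the anchor lines span $\R^j$.
\end{theorem}
\begin{proof}
Let $u\in\U$. We show that $u_\ell=0$ for each anchored item $\ell$. Let $V$ be the set of items with nonzero discrimination vector on an anchor line. Lemma~\ref{basic}(a) and Proposition~\ref{suzuki}, applied to each line, give $u_V=0$. Hence $c_V=0$ and $H_V=0$. If $a_\ell=0$, then $u_\ell=0$ by \eqref{U}. We may thus assume $\ell\notin V$ and $a_\ell\ne0$. For $T\subseteq V$,
\begin{equation}\label{anch}
0=\dot p_{T\cup\ell}=\Bigl(\frac{u_\ell}2\partial_\ell-c_\ell+\sum_{k\in V}H_{\ell k}\partial_k\Bigr)\partial_\ell p_{T\cup\ell}.
\end{equation}

After relabeling and recoding, there are a unit vector $e$ and items $1,2,3\in V$ with $a_k=\gamma_ke$, $\gamma_k>0$ and $\alpha:=e^\top a_\ell\ne0$. In case (ii) we take the $\gamma_k$ equal. We claim that $\zeta:=H_{\ell k}/\gamma_k$ is the same for $k=1,2,3$.

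In case (i), write $a_\ell=\sum_{m\in V}\lambda_ma_m$. With $\mathbf e_m$ denoting coordinate vectors, $n=\mathbf e_\ell-\sum_{m\in V}\lambda_m\mathbf e_m$ and $n'=\mathbf e_k/\gamma_k-\mathbf e_1/\gamma_1$ lie in $\ker\Sigma$. The condition $n^\top Hn'=0$ is the claim. In case (ii), for $k=2,3$ put $P=p_{\ell k}-p_{\ell1k}$. Since $Z_1=Z_k$, the identity $p_{\ell1}-p_{\ell1k}=e^{\mu_1-\mu_k}P$ holds for all $\mu$. Applying the operator in \eqref{anch} to both sides gives $(H_{\ell1}-H_{\ell k})\partial_\ell P=0$, and $\partial_\ell P>0$.

Write $Z_k=\gamma_kY$ and $Z_\ell=\alpha Y+\xi$, with $Y\sim N(0,1)$ and $\xi$ independent. Let $g$ be as in Lemma~\ref{signs}, and put $F_T(Y)=\prod_{k\in T}\sigma(\gamma_kY+\mu_k)$ for $T\subseteq\{1,2,3\}$. By the claim, $\sum_kH_{\ell k}\partial_kF_T=\zeta F_T'$. Integration by parts in $Y$ turns \eqref{anch} into $\E[G(Y)F_T(Y)]=0$, where
\[
G(Y)=(\zeta Y-c_\ell)\,g(\alpha Y+\mu_\ell)+\Bigl(\frac{u_\ell}2-\alpha\zeta\Bigr)g'(\alpha Y+\mu_\ell).
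\]

Suppose that $u_\ell\ne0$. Then $\zeta$ and $u_\ell/2-\alpha\zeta$ are not both zero. By Lemma~\ref{signs}, $G$ is nonzero and changes sign at $N\le3$ points. The span of the $F_T$ contains
\[
e^{\gamma Y}\prod_{k=1}^3\sigma(-\gamma_kY-\mu_k),\qquad \gamma=0,\ \gamma_1,\ \gamma_1+\gamma_2,\ \gamma_1+\gamma_2+\gamma_3 .
\]
Choose a nontrivial combination $F$ of the first $N+1$ of these functions that vanishes at those $N$ points. A nontrivial combination of $N+1$ distinct real exponentials has at most $N$ zeros, counted with multiplicity. Thus $F$ changes sign exactly where $G$ does, and $\E[GF]\ne0$. This is a contradiction.
\end{proof}

\begin{example}
Suppose that the abilities have any nonsingular covariance matrix, and that each is the only ability measured by at least three items. After standardizing the abilities, the anchor lines span $\R^j$. Hence $\kappa_*=0$ for all difficulties, whatever the other items are.

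For an example with $M=j+2$, take the discrimination vectors $\mathbf e_1,\mathbf e_1,\mathbf e_1,\mathbf e_1+\mathbf e_2,\ldots,\mathbf e_1+\mathbf e_j$. Every item satisfies (ii). Again $\kappa_*=0$ for all difficulties, although $j-1$ of the abilities affect only one item each.
\qed
\end{example}

\section{The set of true parameters}
We now show that the residual directions counted by $\kappa(B)$ cannot be detected at any order. Let $K$ be the Kullback--Leibler divergence from the true distribution in the $j$-dimensional model. The local learning coefficient is the supremum of the $\lambda$ for which $K^{-\lambda}$ is integrable near $(B,b_*)$.

\begin{theorem}[Residual directions preserve the distribution]\label{flat}
Suppose that $\kappa_*=\kappa(B)$, as holds for generic $b_*$. Near $(B,b_*)$, the set $\{K=0\}$ is a smooth manifold with tangent space $\ker J_*$. The parameters of the $j$-dimensional model are locally identifiable up to rotation if and only if $\kappa(B)=0$. The local learning coefficient of that model is
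\[
\frac12\Bigl\{Mj+M-\frac{j(j-1)}2-\kappa(B)\Bigr\}.
\]
\end{theorem}
\begin{proof}
The hypothesis and the lower bound for each component give $\dim\U(\Sigma_C,b_{*C})=\delta(C)$ for all $C$. Different components span orthogonal subspaces. We may therefore rotate $B$ into block diagonal form, with blocks $B_C$ of size $n_C\times j_C$.

Let $\delta(C)>0$. Consider the map from $(B_C,b_C)$ to the probabilities $p_S$, where $S\subseteq C$ is a single item, a pair, or a connected set with at least three items. By \eqref{Hu} and Lemma~\ref{basic}(b), its differential has the same kernel as the information matrix of the subtest $C$. Since equality holds in \eqref{count}, the rank of the differential is
\[
n_Cj_C+n_C-\binom{j_C}2-\delta(C)=n_C+\binom{n_C}2+t_C .
\]
This is the dimension of the target. Hence the level set $\mathcal Z_C$ through the true value is locally a manifold tangent to that kernel.

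On $\mathcal Z_C$, every pair that is not adjacent at the true value satisfies $p_{\ell m}=p_\ell p_m$. Since $p_{\ell m}$ is strictly increasing in $\Sigma_{\ell m}$ by \eqref{price}, this forces $\Sigma_{\ell m}=0$. Each $p_S$, $S\subseteq C$, thus factors over the connected parts of $S$, and the distribution of the subtest is constant on $\mathcal Z_C$. When $\delta(C)=0$, let $\mathcal Z_C$ consist of the true value alone.

Assembling the blocks and rotating gives a smooth map
\[
\Psi:\prod_C\mathcal Z_C\times O(j)\longrightarrow\{K=0\}.
\]
The image of its differential at the true value contains all rotation directions and realizes every $u\in\U$. By Proposition~\ref{suzuki}, this image is $\ker J_*$.

Let $N=\rank J_*$. Among the functions $p_S-p_S(\Sigma,-b_*)$, choose $x_1,\ldots,x_N$ with independent gradients, and complete them to local coordinates. The manifold $\mathcal Z=\{x_1=\cdots=x_N=0\}$ contains $\{K=0\}$ locally and has tangent space $\ker J_*$. Thus $\Psi$ is a submersion into $\mathcal Z$, and $\mathcal Z=\{K=0\}$ near the true value. It follows that every response probability differs from its true value by $O(|x_1|+\cdots+|x_N|)$. Hence $K$ lies between two positive multiples of $x_1^2+\cdots+x_N^2$, and the local learning coefficient is $N/2$. Finally, $\mathcal Z$ has dimension $j(j-1)/2+\kappa(B)$ and contains the rotation orbit, which has dimension $j(j-1)/2$. They agree locally exactly when $\kappa(B)=0$.
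\end{proof}

\section{Conclusions and Future Work}
For every loading matrix and almost all difficulties, the rank of the Fisher information matrix of the 2PL model is determined by the item graph and the ranks of its components. Residual degeneracy comes only from the small components listed in \eqref{delta}, and it reflects exact nonidentifiability. When $i=j$, each residual dimension lowers the local learning coefficient by exactly $1/2$. When all items are anchored, there is no residual degeneracy at any difficulty vector.

We have not described the exceptional difficulties of tests that are not anchored. Global identifiability, and the exact learning coefficient when $i>j$, are also not settled by these results.

\appendix
\section*{Appendix A: Proof of Lemma~\ref{expand}}
\begin{proof}
Put $W_\ell=\exp(Z_\ell-\Sigma_{\ell\ell}/2)$, so that $\E[W_\ell F(Z)]=\E F(Z+\Sigma\mathbf e_\ell)$. Applying this identity to each numerator of $\sigma(t)=e^t/(1+e^t)$ gives
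\[
p_S=c_S(\Sigma)\,G_S\prod_{\ell\in S}y_\ell,\qquad G_S:=\E\prod_{\ell\in S}\{1+y_\ell Q_\ell(S)W_\ell\}^{-1},
\]
with $c_S(\Sigma)>0$. All derivatives of the integrand grow at most exponentially in $Z$, locally uniformly in $(\Sigma,y)$. Derivatives of the Gaussian law in $\Sigma$ become second derivatives in $Z$, as in \eqref{price}. Hence $G_S$ is smooth on $\{\Sigma\succeq0\}\times[0,\infty)^M$, meaning that all its derivatives extend continuously to this set.

For $\ell\in S$, the operator $\partial_\ell$ acts on $G_S$ as $1+y_\ell\,\partial/\partial y_\ell$, which squares the $\ell$th factor of the integrand. Thus $\partial_\ell p_S/p_S$ and $\partial_\ell\partial_mp_S/p_S$ are smooth and positive for distinct $\ell,m\in S$. Consequently $\eta_\ell$, $\rho_{\ell m}$ and
\begin{equation}\label{hformula}
y_\ell h_\ell(S)=\frac{\partial_\ell p_S}{p_S}\Bigl\{\frac{\partial_\ell^2p_S}{2\partial_\ell p_S}-\eta_\ell+\sum_{m\in S\setminus\ell}\rho_{\ell m}\frac{\partial_\ell\partial_mp_S}{\partial_\ell p_S}\Bigr\}
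\end{equation}
are smooth. Let $R_\ell(S)$ be the value of $-\partial\log G_S/\partial y_\ell$ at $y_\ell=0$. Then
\[
\frac{\partial_\ell^2p_S}{2\partial_\ell p_S}=\frac12-y_\ell R_\ell(S)+O(y_\ell^2),\qquad R_\ell(\{\ell\})=1 .
\]
So $\rho_{\ell m}$ and \eqref{hformula} vanish at $y_\ell=0$, and their quotients by $y_\ell$ are smooth. At $y_\ell=0$,
\begin{equation}\label{face}
h_\ell(S)=1-R_\ell(S)+\sum_{m\in S\setminus\ell}\frac{\rho_{\ell m}}{y_\ell}\,\frac{\partial_mp_S}{p_S}.
\end{equation}
At $y=0$ we have $R_\ell(S)=Q_\ell(S)$ and $\partial_mp_S/p_S=1$. The identity $h_\ell(\{\ell,m\})=0$ then gives $\rho_{\ell m}/y_\ell=r_{\ell m}$. This proves (a).

For (b), define
\[
f(t):=t\,\E(1+tW_0)^{-1}=t-t^2+q_0t^3+O(t^4),\qquad f_1:=tf',\qquad f_2:=tf_1',
\]
\[
\chi:=\frac{f_1}f,\qquad \psi_0(t):=\frac{f_1(t)-f_2(t)}{2tf_1(t)},\qquad \psi_\ell(t):=\frac{f(q_\ell t)-f(t)}{f_1(t)} .
\]
Division of the series gives the stated expansions. On the face in (b), $G_{T\cup0}=f(t)/t$. Hence, for $S=T\cup0$, we have $\partial_0p_S/p_S=\chi(t)$ and $\partial_0^2p_S/(2\partial_0p_S)=\frac12-t\psi_0(t)$. Now \eqref{hformula} gives \eqref{hub0}.

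For $\ell\in T$, the identity at the start of the proof gives $R_\ell(T)=Q_\ell(T)$ and $R_\ell(T\cup0)=Q_\ell(T)f(q_\ell t)/f(t)$. By \eqref{face},
\[
h_\ell(T\cup0)-h_\ell(T)=\chi(t)\{\rho_{\ell0}/y_\ell-Q_\ell(T)\psi_\ell(t)\}.
\]
Taking $T=\{\ell\}$ shows that $\rho_{\ell0}/y_\ell=\psi_\ell(q_\ell y_0)$, which proves \eqref{hub1}.
\end{proof}

\section*{Appendix B: Proof of Lemma~\ref{four}}
\begin{proof}
Let item $0$ be adjacent to $1,2,3$, so that $r_1r_2r_3\ne0$. We work at $y_1=y_2=y_3=0$ and write $y=y_0$. Put
\[
w_0=v_0,\qquad w_\ell=r_\ell v_\ell,\qquad \omega_{\ell m}=\frac{r_{\ell m}}{r_\ell r_m},\qquad \tau=3q_0-2,\qquad \Pi_T=\prod_{m\in T}(1+q_m).
\]
Let $\Gamma$ be the $4\times4$ matrix with unit diagonal and $\Gamma_{\ell m}=1+2/r_{\ell m}=\coth(\Sigma_{\ell m}/2)$. Its off-diagonal entries are used only for adjacent items. They change sign when one of the two items is recoded.

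Suppose that $\sum_\ell h_\ell(S)v_\ell=0$ for all $S$. Taking $S=\{1,2,3\}=\{\ell,m,k\}$ in \eqref{corner} shows that
\[
E_*:=\sum_{\ell=1}^3\omega_{\ell m}\omega_{\ell k}w_\ell
\]
vanishes. By \eqref{hub0} and \eqref{hub1}, the function
\[
v_0Q_0\psi_0(yQ_0)+\sum_{\ell=1}^3v_\ell s_\ell Q_\ell\psi_\ell(yQ_0)
\]
is affine in $(s_1,s_2,s_3)$. For $T\subseteq\{1,2,3\}$ with $|T|\ge2$, let $E_T$ be its coefficient of $\prod_{m\in T}s_m$, divided by $\prod_{m\in T}r_m$. It suffices to show, after recoding if necessary, that $E_*$ and the four $E_T$ have only the common zero $w=0$ for some $y\ge0$.

We have $Q_0^2=\prod_m\{1+r_m(1+q_m)s_m\}$ and $s_\ell Q_\ell Q_0=q_\ell s_\ell\prod_{m\ne\ell}\{1+r_m(1+q_mr_\ell\omega_{\ell m})s_m\}$. Therefore $E_T=E_T^0-yE_T^1+O(y^2)$, where
\begin{align*}
E_T^0&=w_0+\sum_{\ell\in T}w_\ell\,r_\ell^{|T|-2}\prod_{m\in T\setminus\ell}\omega_{\ell m},\\
E_T^1&=\tau\Pi_Tw_0+\sum_{\ell\in T}w_\ell\,q_\ell\prod_{m\in T\setminus\ell}(1+q_mr_\ell\omega_{\ell m}).
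\end{align*}
For $\ell\ge1$, the unknown $w_\ell$ occurs in $E_T$ only if $\ell\in T$. If $0$ is the only neighbor of $\ell\in T$, its coefficient is, to one more order,
\begin{equation}\label{leaf}
-yq_\ell\bigl[1-yq_\ell\{q_0(q_\ell+2)-2\}\Pi_{T\setminus\ell}+O(y^2)\bigr].
\end{equation}
We distinguish cases by the number of edges among $1,2,3$.

\medskip\noindent\emph{No edges.}
Use the unknowns $w_0$ and $w_\ell'=-yq_\ell w_\ell$. As $y\to0$, the forms $E_T$ tend to $w_0+\sum_{\ell\in T}w_\ell'$. These four forms are independent.

\medskip\noindent\emph{One edge.}
Let $\omega=\omega_{12}\ne0$. Replace $w_3$ by the unknown $z$ defined by $-yq_3w_3=-w_0+yz$. By \eqref{leaf}, the conditions $E_{12}=E_{13}/y=E_{23}/y=E_{123}/y=0$ tend to
\begin{align*}
0&=w_0+\omega(w_1+w_2),\\
z&=\vartheta(1+q_\ell)w_0+q_\ell w_\ell\qquad(\ell=1,2),\\
z&=\vartheta(1+q_1)(1+q_2)w_0+q_1(1+q_2r_1\omega)w_1+q_2(1+q_1r_2\omega)w_2,
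\end{align*}
where
\[
\vartheta=\tau(1+q_3)-q_3\{q_0(q_3+2)-2\}=q_0(3+q_3-q_3^2)-2 .
\]
Since $\vartheta$ occurs in only one column, the determinant is affine in $\vartheta$. At $\vartheta=0$, elimination of $w_0,w_1,w_2$ shows that it is nonzero exactly when
\[
1+\omega(q_2r_1+q_1r_2)=\frac{r_{12}}2(1+\Gamma_{01}+\Gamma_{02}+\Gamma_{12})\ne0 .
\]
The last factor has average $1$ over the four codings of items $1$ and $2$. Choose a coding in which it is nonzero. The determinant then vanishes for at most one value of $\vartheta$. Recoding item $3$ replaces $q_3\ne1$ by $1/q_3$, which changes the sign of $q_3-q_3^2$. This changes $\vartheta$ and nothing else in the system. So one of the two codings of item $3$ gives a nonzero determinant.

\medskip\noindent\emph{Two edges.}
Let $\omega_{23}=0$, and take $y=0$. Then $E_{23}=0$ gives $w_0=0$, $E_*=0$ gives $w_1=0$, and $E_{12}=E_{13}=0$ give $w_2=w_3=0$.

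\medskip\noindent\emph{Three edges, with $\rank\Gamma\ge3$.}
Take $y=0$ and put $z_\ell=v_\ell\prod_{m\ne\ell}r_{\ell m}$, with indices in $\{0,1,2,3\}$. The coefficients of degree four and three in \eqref{corner} give $\sum_\ell z_\ell=0$ and $\sum_{\ell\ne k}z_\ell/r_{k\ell}=0$ for each $k$. Equivalently, $\sum_\ell z_\ell=0$ and $\Gamma z=0$. After recoding with a sign vector $\epsilon$, this system is equivalent to $\epsilon^\top z'=0$, $\Gamma z'=0$ for the original $\Gamma$. Since $\dim\ker\Gamma\le1$, some $\epsilon$ leaves only the zero solution.

\medskip\noindent\emph{Three edges, with $\rank\Gamma\le2$.}
Recode so that $\Gamma_{0\ell}>1$ for $\ell=1,2,3$. The Schur complement $(\Gamma_{\ell m}-\Gamma_{0\ell}\Gamma_{0m})_{\ell,m\ge1}$ has rank at most one and negative diagonal. It therefore equals $(-\sinh\phi_\ell\sinh\phi_m)$, with $\cosh\phi_\ell=\Gamma_{0\ell}$. Setting $\phi_0=0$, we get $\Gamma_{\ell m}=\cosh(\phi_\ell-\phi_m)$ for all indices. The four $\phi_\ell$ are distinct, because $|\Gamma_{\ell m}|>1$ for $\ell\ne m$.

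Any item can serve as item $0$ here. After relabeling and translating, we may thus assume $0=\phi_0<\phi_1,\phi_2,\phi_3$. The numbers $\pi_\ell=\coth(\phi_\ell/2)$ are distinct and exceed $1$. From $r_{\ell m}=\sinh^{-2}\{(\phi_\ell-\phi_m)/2\}$ we obtain
\[
q_\ell=\pi_\ell^2,\qquad \omega_{\ell m}=(\pi_\ell-\pi_m)^{-2}.
\]
Below, $\{\ell,m,k\}=\{1,2,3\}$. The common kernel of the three forms $E^0_{\ell m}$ is spanned by
\[
\bar w_0=-1,\qquad \bar w_\ell=(\pi_\ell-\pi_m)(\pi_\ell-\pi_k).
\]
Let $e_1,e_2,e_3$ be the elementary symmetric polynomials in the $\pi_\ell$, and put $A=e_1^2-e_2$ and $\Pi=\Pi_{123}$. The second divided difference $[F]=\sum_kF(\pi_k)/\bar w_k$ has the values
\begin{gather*}
[1]=[\pi]=0,\quad[\pi^2]=1,\quad[\pi^4]=A,\quad[\pi^{-1}]=\frac1{e_3},\quad[\pi^{-2}]=\frac{e_2}{e_3^2},\\
[\pi^{-3}]=\frac{e_2^2-e_1e_3}{e_3^3},\qquad
\Bigl[\frac1{1+\pi^2}\Bigr]=\frac{e_2-1}\Pi,\qquad \Bigl[\frac\pi{1+\pi^2}\Bigr]=\frac{e_3-e_1}\Pi .
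\end{gather*}
In $\sum_kF(\pi_k)E^0_{\ell m}/\bar w_k$, the coefficient of $w_0$ is $[F]$ and that of $w_\ell$ is $[(\pi-\pi_\ell)^2F]/\bar w_\ell^2$. Taking $F=1$ and $F=e_3/\pi$ shows that the two forms
\[
\sum_k\frac{E_{\ell m}}{\bar w_k}-E_*,\qquad E_{123}+E_*-\sum_k\frac{e_3E_{\ell m}}{\pi_k\bar w_k}
\]
vanish identically at $y=0$. Divide them by $-y$, let $y\to0$, and let $\Delta_1,\Delta_2$ be the values of the limits at $\bar w$. It remains to show that $\Delta_1$ and $\Delta_2$ are not both zero.

Put $P(\pi)=\pi^2-2e_1\pi+A-1$ and $w_+=\sum_{k=1}^3q_k\bar w_k$. Direct expansion gives $\omega_{\ell m}(r_\ell\bar w_\ell+r_m\bar w_m)=P(\pi_k)$. Hence
\begin{align*}
E^1_{\ell m}(\bar w)&=-\frac{\tau\Pi}{1+\pi_k^2}+w_+-\pi_k^2\bar w_k+e_3^2\frac{P(\pi_k)}{\pi_k^2},\\
E^1_{123}(\bar w)&=-\tau\Pi+w_++e_3^2\sum_k\frac{P(\pi_k)}{\pi_k^2}+e_3^2\,[(\pi^2-1)^2].
\end{align*}
The listed values give $\sum_kP(\pi_k)/\pi_k^2-e_3[P/\pi^3]=2-(A-1)e_1/e_3$, and then
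\begin{align*}
\Delta_1&=-\tau(e_2-1)-(e_1^2-2e_2)-2e_1e_3+(A-1)e_2\\
&=(e_2-1)(A-\tau)-2e_1e_3,\\
\Delta_2&=-\tau e_3(e_3-e_1)+e_1e_3+2e_3^2-(A-1)e_1e_3+(A-2)e_3^2\\
&=e_3\{(e_3-e_1)(A-\tau)+2e_1\}.
\end{align*}
Eliminating $A-\tau$, we find
\[
\frac{e_2-1}{e_3}\Delta_2-(e_3-e_1)\Delta_1=2e_1(\pi_1\pi_2-1)(\pi_1\pi_3-1)(\pi_2\pi_3-1)>0 .\qedhere
\]
\end{proof}

\section*{Appendix C: Proof of Lemma~\ref{paths}}
\begin{proof}
Number the items along the path. Recode item $1$ so that $q:=q_{12}<1$, and put $g:=q_{23}\ne1$. Both $\Sigma$ and $H$ are tridiagonal, so we regard all quantities as functions of $y$ and of a tridiagonal $\Sigma$. The derivative of any smooth function of the $p_S$ is an equation.

In this proof, $O(y_m^n)$ denotes $y_m^n$ times a function that is smooth in the sense of Appendix A. Such a remainder keeps its order under the dot, because
\[
\dot y_m=\bigl(\tfrac32-\eta_m\bigr)y_mu_m=\{y_m+O(y_m^2)\}u_m .
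\]
For $m\notin T$, expanding the response function of item $m$ in powers of $e^{Z_m+\mu_m}$ gives
\begin{equation}\label{tail}
q_{mm}\,p_{T\cup m}=y_mp_T^{[1]}-y_m^2p_T^{[2]}+q_{mm}y_m^3p_T^{[3]}+O(y_m^4),\qquad p_T^{[n]}:=p_T(\Sigma,\mu+n\Sigma\mathbf e_m).
\end{equation}

\medskip\noindent\emph{Step 1: two limiting equations in $u_1,u_2$.}
Use \eqref{tail} with $m=3$. Since $(Z_1,Z_2)$ is independent of $Z_4$, for $T\subseteq\{1,2\}$ and $T'\subseteq\{4\}$ we have
\begin{equation}\label{cut}
\frac{p_{T\cup T'\cup3}}{p_{T'\cup3}}=p_T^{[1]}-y_3\frac{p_{T'}^{[2]}}{p_{T'}^{[1]}}\bigl(p_T^{[2]}-p_T^{[1]}\bigr)+O(y_3^2).
\end{equation}
Put $F_n=p_2^{[n]}$ and $\phi_n=p_{12}^{[n]}/(p_1F_n)$. Strict monotonicity gives $F_2\ne F_1$ and $p_4^{[2]}\ne p_4^{[1]}$. By \eqref{cut}, the functions
\[
\frac{p_{23}}{p_3},\qquad\frac{p_{123}}{p_1p_{23}},\qquad\frac{p_{1234}/p_{34}-p_{123}/p_3}{p_1(p_{234}/p_{34}-p_{23}/p_3)}
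\]
extend smoothly to $y_3=0$, where they equal $F_1$, $\phi_1$ and $\phi_1+F_2(\phi_2-\phi_1)/(F_2-F_1)$. Also, $F_0$ and $\phi_0$ are themselves functions of the $p_S$. Define
\[
\Phi_1=\phi_1-\phi_0,\qquad \Phi_2=\frac{\phi_2-\phi_1}{\phi_1-\phi_0}\cdot\frac{F_2}{F_2-F_1}\cdot\frac{F_0(F_1-F_0)}{F_1^2}.
\]
Wherever $\Phi_1\ne0$, the forms $\dot\Phi_1$ and $\dot\Phi_2$ are therefore limits of equations as $y_3\to0$. At $y_3=0$ we have $\dot y_3=0$ and $H_{23}=\rho_{23}u_2$. So these forms involve only $u_1,u_2$, and their coefficients depend on $y$ only through $y_1,y_2$.

\medskip\noindent\emph{Step 2: independence of the two forms.}
Put
\[
\lambda_n=\frac{p_1(\mu_1+n\Sigma_{12})}{p_1(\mu_1)},\qquad \Lambda=\frac{\lambda_3-\lambda_1}{\lambda_2-\lambda_1},
\]
noting that $\lambda_2\ne\lambda_1$. By \eqref{tail} with $m=2$, and with $t=g^ny_2$,
\[
q_{22}F_n=t-t^2+O(t^3),\qquad \phi_n=\lambda_1-(\lambda_2-\lambda_1)\{t+(1-q_{22}\Lambda)t^2\}+O(t^3).
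\]
Up to $O(y_2^2)$, the three factors of $\Phi_2$ are
\[
g\{1+(g^2-1)(1-q_{22}\Lambda)y_2\},\qquad \frac g{g-1}(1+gy_2),\qquad \frac{g-1}{g^2}\{1+(g-2)y_2\}.
\]
Consequently,
\begin{align*}
\Phi_1&=-(g-1)(\lambda_2-\lambda_1)y_2+O(y_2^2),\\
\Phi_2&=1+(g-1)\{g+3-(g+1)q_{22}\Lambda\}y_2+O(y_2^2).
\end{align*}

We have $\dot q_{22}=q_{22}u_2$. At $y_2=0$ we also have $\dot g=0$, and $\dot\lambda_1=0$ because $\dot\phi_0=0$ for every $u$. Let $\eta^{(n)}$ be $\eta_1$ evaluated at $\mu_1+n\Sigma_{12}$. Then
\[
\dot\lambda_n=\frac{\partial_1p_1(\mu_1+n\Sigma_{12})}{p_1(\mu_1)}\bigl\{(\eta^{(n)}-\eta^{(0)})u_1+nH_{12}\bigr\}.
\]
Eliminate $H_{12}$ using $\dot\lambda_1=0$, and substitute $\eta^{(n)}=\frac12-q^ny_1+O(y_1^2)$. This gives $\dot\lambda_n=\nu_nu_1$ at $y_2=0$, where
\[
\nu_n=-q^n\{q^n-1-n(q-1)\}y_1+O(y_1^2).
\]
As $y_1\to0$, we have $\Lambda\to q+1$ and $\nu_3/\nu_2\to q(q+2)$, so $3\Lambda-\nu_3/\nu_2\to3+q-q^2>3$. Fix $y_1>0$ so small that $\nu_2\ne0$ and $3\Lambda-\nu_3/\nu_2>3$.

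As $y_2\to0$, the conditions $\dot\Phi_1/y_2=\dot\Phi_2/y_2=0$ tend to
\[
(\lambda_2-\lambda_1)u_2+\nu_2u_1=0,\qquad
(g+3)u_2=(g+1)q_{22}\Bigl\{2\Lambda u_2+\frac{\nu_3-\Lambda\nu_2}{\lambda_2-\lambda_1}u_1\Bigr\}.
\]
Eliminating $u_1$ leaves
\[
\{g+3-(g+1)q_{22}(3\Lambda-\nu_3/\nu_2)\}u_2=0 .
\]
The coefficient is negative, because $q_{22}>1$ and $g>0$. Thus $\dot\Phi_1$ and $\dot\Phi_2$ are independent for all small $y_2>0$.

\medskip\noindent\emph{Step 3: the remaining unknowns.}
By \eqref{cut}, $\log\{p_{234}p_3/(p_{23}p_{34})\}=O(y_3)$. Its derivative is $\dot p_{234}/p_{234}$. Hence the equation $E:=\dot p_{234}/(y_3p_{234})$ extends smoothly to $y_3=0$. By Lemma~\ref{expand}(a), its coefficient of $u_3$ is nonzero for small $y_2,y_4$, and its coefficient of $u_4$ vanishes at $y_4=0$. The forms $\dot\Phi_1,\dot\Phi_2,E$ are therefore independent, and $d(\Sigma)\le1$ when $M=4$.

Suppose that $M=4$ and $\Sigma n=0$ with $n\ne0$. Then $n_4\ne0$, since otherwise rows $4,3,2$ of $\Sigma$ would give $n_3=n_2=n_1=0$ in turn. In the equation $n^\top Hn$, the coefficient of $u_4$ tends to $n_4^2$ as $y_4\to0$. In this limit, $\dot\Phi_1=\dot\Phi_2=E=0$ forces $u_1=u_2=u_3=0$, and then $n^\top Hn=0$ forces $u_4=0$. Thus $d(\Sigma)=0$.

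If $M=5$, recode item $5$ so that $q_{45}<1$, and apply Steps 1 and 2 also to the path $5,4,3,2$. At $y_3=0$ this gives two independent forms in $u_4,u_5$. Together with $\dot\Phi_1,\dot\Phi_2$ and $E$, they make five independent forms. Hence $d(\Sigma)=0$.
\end{proof}

\end{document}
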